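# Mixed Graphical Models via Two-Point Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed graphical models describe variables of different types by giving each one a node-conditional distribution from its own exponential family. Their foundation is a theorem of Yang et al. (2014). For non-constant sufficient statistics, such conditionals come from a positive Markov random field exactly when their canonical parameters are the partial derivatives of one multilinear polynomial in those statistics, whose monomials lie on cliques and whose associated joint density is normalizable. We give a short, self-contained proof for cliques of any size. The idea is to interpolate every clique potential at two points per variable, which makes each potential multilinear and leaves their sum unchanged. No normalization of potentials, Möbius inversion, functional equation or induction on clique size is needed. The argument also covers minimal vector-valued statistics and, for statistics that are not almost everywhere constant, conditionals specified only almost everywhere.

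## 1 Introduction

Undirected graphical models are often built one variable at a time. Suitable univariate models for counts, binary outcomes and continuous measurements are well known, so it is natural to specify the conditional law of each variable and then ask for a joint law. Besag (1974) solved this problem for exponential family conditionals with pairwise interactions. Yang et al. (2012, 2015) treated larger cliques, and Yang et al. (2014) allowed a different family at every node. Theorem 1 of the last paper determines both the admissible conditionals and the joint distribution. Chen et al. (2015) studied pairwise mixed models in parallel, while Hardouin and Yao (2008) and Tansey et al. (2015) considered families with several parameters.

Existing proofs of results of this kind follow two routes. The first is Besag's, and is the one taken in the graphical models literature; see Yang et al. (2015) and the account in Tansey et al. (2015). The log-density is expanded into potentials that vanish at a reference configuration. These are then identified for one variable, for two, and so on, by comparing the conditionals at different nodes. The second route is that of Arnold and Strauss (1991) and Arnold et al. (1999, 2001). They solve a functional equation and obtain a tensor-product form for the log-density. That form allows interactions among all the variables, so confining it to the cliques of a graph takes a further argument.

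In this paper we obtain the multilinear form and the restriction to cliques from a single identity. After the base measures are subtracted, the log-density is affine in each sufficient statistic, so interpolating it at two points per variable does not change it. Interpolation is linear, so it can be carried out on each clique potential separately. It turns a function of the variables in a clique into a multilinear polynomial in the statistics of that same clique.

The ingredients are classical. First, the formula is tensor-product Lagrange interpolation, with the product weights of the multilinear extension of Owen (1972). Second, its application to the whole log-density recovers the theorem of Arnold and Strauss and its multivariate version, which is the closest earlier work. Third, the principle that coordinatewise projections create no new interactions is familiar from the theory of function decompositions (Kuo et al., 2010). Our uniqueness step is the argument of Brook (1964). What we add is the application of the interpolation directly to arbitrary clique potentials, which we have not seen used for this theorem.

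Our contributions are: (1) a proof of the theorem of Yang et al. (2014) whose main step is one display; (2) a short deduction of the clique factorization from the pairwise Markov property, for positive densities with such conditionals, without the Hammersley-Clifford Theorem; and (3) proofs of the vector-valued and almost-everywhere versions by the same display.

## 2 Mixed Graphical Models

Let $G$ be an undirected graph on $V=\{1,\dots,p\}$. The variable $X_r$ takes values in a set $\mathcal X_r$ with a $\sigma$-finite measure $\mu_r$, and joint densities are taken with respect to the product measure $\mu$. Fix $k\ge1$, and let $\mathcal C$ be the set of non-empty cliques of $G$ with at most $k$ nodes. Thus $\mathcal C$ contains all singletons and is closed under taking non-empty subsets.

A Markov random field (MRF) with factors in $\mathcal C$ is a probability density

$$
P(x)=\exp\Big\{\sum_{c\in\mathcal C}\phi_c(x_c)\Big\},\tag{1}
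$$

where the potentials $\phi_c$ are arbitrary real measurable functions. The normalizing constant is absorbed into one of them. Such a density is Markov with respect to $G$, because no clique meets both sides of a separating set.

For each node, fix a sufficient statistic $B_r$ and a base measure term $C_r$, both real measurable functions on $\mathcal X_r$. Consider the node-conditional densities

$$
P(x_r\mid x_{V\setminus r})=\exp\big\{E_r(x_{V\setminus r})B_r(x_r)+C_r(x_r)-\bar D_r(x_{V\setminus r})\big\},\tag{2}
$$

where $E_r$ is any real function for which the log-normalizer $\bar D_r$ is finite. A positive density $P$ is *consistent* with (2) if, for every $r$ and $x_{V\setminus r}$, the function $x_r\mapsto P(x)$ is proportional to (2). For $c\subseteq V$ write $B_c(x)=\prod_{t\in c}B_t(x_t)$, with $B_\emptyset=1$.

**Theorem 1** (Yang et al., 2014). *Suppose that no $B_r$ is constant. The conditionals (2) are consistent with an MRF of the form (1) if and only if there are real numbers $\theta=(\theta_c)_{c\in\mathcal C}$ such that*

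$$
E_r(x_{V\setminus r})=\sum_{c\in\mathcal C:\ r\in c}\theta_c\,B_{c\setminus r}(x)\qquad\text{for all } r\in V,\tag{3}
$$

*and $A(\theta):=\log\int\exp\{\sum_{c\in\mathcal C}\theta_cB_c+\sum_{r\in V}C_r\}\,d\mu$ is finite. In that case, the only positive density consistent with (2) is*

$$
P(x;\theta)=\exp\Big\{\sum_{c\in\mathcal C}\theta_cB_c(x)+\sum_{r\in V}C_r(x_r)-A(\theta)\Big\}.\tag{4}
$$

Sorting (3) by clique size gives the familiar expression

$$
\theta_r+\sum_{t\in N(r)}\theta_{rt}B_t(x_t)+\dots+\sum_{t_2,\dots,t_k\in N(r)}\theta_{rt_2\dots t_k}\prod_{j=2}^kB_{t_j}(x_{t_j}).
$$

Here $N(r)$ is the neighborhood of $r$, and each clique containing $r$ contributes one term with a constant coefficient. The case $k=2$ is the pairwise model.

Our statement spells out three conventions that the original leaves implicit: the statistics are non-constant, a clique has one parameter shared by all its nodes, and $A(\theta)$ is finite. None can be dropped. If $B_r$ is constant, then $E_r$ cancels from (2) and nothing can be concluded about it. The following examples deal with the other two.

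**Example: Bernoulli - Bernoulli.** Take two adjacent nodes with values in $\{0,1\}$, $B_r(x_r)=x_r$ and $C_r=0$. Let $E_1=x_2$ and $E_2=0$, so that the two nodes assign different parameters to their edge. The second conditional makes the variables independent and the first makes them dependent. No joint distribution exists.

**Example: Poisson - Poisson.** Take two adjacent nodes with values in $\{0,1,2,\dots\}$, $B_r(x_r)=x_r$ and $C_r(x_r)=-\log x_r!$. Let $E_1=x_2$ and $E_2=x_1$. Both conditionals are Poisson distributions, and (3) holds exactly when $\theta_1=\theta_2=0$ and $\theta_{12}=1$. However, the sum defining $A(\theta)$ contains the unbounded terms $e^{n^2}/(n!)^2$. This obstruction was noted by Besag (1974).

## 3 Interpolating Mixed Graphical Models

We now give the complete proof of Theorem 1, and then compare it with the earlier arguments.

### 3.1 Proof of Theorem 1

For a positive density $P$, put $F(x)=\log P(x)-\sum_{t\in V}C_t(x_t)$. Taking logarithms shows that $P$ is consistent with (2) exactly when, for each $r$, there is a function $H_r$ with

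$$
F(x)=E_r(x_{V\setminus r})\,B_r(x_r)+H_r(x_{V\setminus r}).\tag{5}
$$

**Necessity.** Let $P$ satisfy (1) and (5). Absorbing each $-C_r$ into the potential of $\{r\}$, write $F(x)=\sum_{c\in\mathcal C}\psi_c(x_c)$.

For each $r$, choose a pair $S_r=\{a_r,b_r\}\subseteq\mathcal X_r$ with $B_r(a_r)\ne B_r(b_r)$, and set

$$
w_r(b_r,x_r)=\frac{B_r(x_r)-B_r(a_r)}{B_r(b_r)-B_r(a_r)},\qquad w_r(a_r,x_r)=1-w_r(b_r,x_r).
$$

These weights, which may be negative, are affine functions of $B_r(x_r)$ and satisfy

$$
\sum_{y_r\in S_r}w_r(y_r,x_r)=1,\qquad \sum_{y_r\in S_r}w_r(y_r,x_r)B_r(y_r)=B_r(x_r).\tag{6}
$$

By (5) and (6), $F(x)=\sum_{y_r\in S_r}w_r(y_r,x_r)F(y_r,x_{V\setminus r})$. Apply this for $r=1,\dots,p$ in turn. With $S_c=\prod_{r\in c}S_r$, we get

$$
\boxed{\;F(x)=\sum_{y\in S_V}F(y)\prod_{r\in V}w_r(y_r,x_r)=\sum_{c\in\mathcal C}\ \sum_{y_c\in S_c}\psi_c(y_c)\prod_{r\in c}w_r(y_r,x_r).\;}\tag{7}
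$$

The second equality substitutes $F(y)=\sum_c\psi_c(y_c)$ and sums out each $y_r$ with $r\notin c$, whose weights add to one.

Each product on the right has one factor affine in $B_r(x_r)$ for each $r\in c$. Multiplying out, and recalling that non-empty subsets of $c$ lie in $\mathcal C$, gives

$$
F=\theta_\emptyset+\sum_{c\in\mathcal C}\theta_cB_c\tag{8}
$$

for some constants. Since $P$ integrates to one, $A(\theta)=-\theta_\emptyset$ is finite. Since $B_r$ takes at least two values, the coefficients of $B_r(x_r)$ in (5) and (8) agree, which is (3).

**Sufficiency.** If $A(\theta)$ is finite, then (4) is a density of the form (1). Collecting its terms that contain $B_r$ and using (3) gives (5).

**Uniqueness.** If two positive densities satisfy (5), then for every $r$ the logarithm of their ratio does not depend on $x_r$. The ratio is therefore constant, and it equals one because both integrate to one. ∎

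### 3.2 Comparison with earlier proofs

The proof never determines the given potentials. Indeed they need not be multilinear, since nonlinear terms can cancel between cliques.

**Example: Gaussian - Ising.** Let $x_1\in\mathbb R$, $x_2\in\{0,1\}$, $B_r(x_r)=x_r$, $C_1=-x_1^2/2$ and $C_2=0$. Suppose that $F$ is given, up to a constant, as the sum of $\psi_1=-x_1^2$ and $\psi_{12}=x_1x_2+x_1^2$. With $S_1=S_2=\{0,1\}$, identity (7) replaces these by $-x_1$ and $x_1x_2+x_1$. Both are now multilinear, and their sum is unchanged.

Besag's route removes this ambiguity by normalizing the potentials, and must then solve for them order by order. The functional-equation route first produces a polynomial on all subsets of $V$. One must then identify its coefficients, for instance with mixed differences of $F$, and show that those outside $\mathcal C$ vanish. In (7), all orders are treated together and no monomial outside $\mathcal C$ survives the summation over $y$. The only facts used about the weights are that they are affine and satisfy (6).

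## 4 Extended Mixed Graphical Models

We next relax three features of the setting, one at a time. Proofs of Theorem 2 and Proposition 1 are in the appendix.

### 4.1 When only the Markov property is assumed

In Theorem 1, as in the original, the factorization (1) is part of the definition of an MRF. It is usually justified by the Hammersley-Clifford Theorem (Lauritzen, 1996). In the present setting that theorem is unnecessary.

**Corollary 1.** *Suppose that no $B_r$ is constant, and let $P$ be a positive density consistent with (2). Suppose that the conditional (2) at $r$ does not depend on $x_t$ whenever $t\neq r$ is not adjacent to $r$. Then (3) and (4) hold with $\mathcal C$ the set of all non-empty cliques of $G$.*

To prove this, apply Theorem 1 to the complete graph with $k=p$, for which every positive density has the form (1). This gives (3) and (4) with $c$ ranging over all non-empty subsets of $V$. The products $B_c$ are linearly independent. This follows by induction on $p$, because $u+vB_p=0$ with $u,v$ free of $x_p$ forces $u=v=0$.

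Now let $r$ and $t$ be distinct and non-adjacent. The log-ratio of (2) at $b_r$ and $a_r$ is $(B_r(b_r)-B_r(a_r))E_r$ plus a constant, so $E_r$ does not depend on $x_t$. Hence the coefficient of $B_t$ in (3), namely $\sum_{c\ni r,t}\theta_cB_{c\setminus\{r,t\}}$, vanishes. By linear independence, $\theta_c=0$ whenever $c$ contains both $r$ and $t$. Only cliques remain. ∎

### 4.2 When the sufficient statistics are vectors

Suppose that $B_r$ and $E_r$ take values in $\mathbb R^{m_r}$, and read their product in (2) as an inner product. Call $B_r$ *minimal* if no non-trivial linear combination of its components is constant. We recover the characterization of Tansey et al. (2015).

**Theorem 2.** *Suppose that every $B_r$ is minimal. Then Theorem 1 holds with tensors $\theta_c\in\bigotimes_{t\in c}\mathbb R^{m_t}$, where $\theta_cB_c$ and $\theta_cB_{c\setminus r}$ denote the contractions of $\theta_c$ with the vectors $B_t(x_t)$ for $t\in c$ and for $t\in c\setminus r$, respectively.*

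### 4.3 When the conditionals hold almost everywhere

Conditional densities of continuous variables are determined only up to null sets. Since (7) evaluates functions at finitely many points, it suffices to choose those points generically.

**Proposition 1.** *Suppose that each $B_r$ is real-valued and not $\mu_r$-almost everywhere constant. Then Theorem 1 remains true when (1), (3), (4) and the consistency condition (5) are all read $\mu$-almost everywhere.*

## Appendix

### A Proof of Theorem 2

By minimality, the range of $B_r$ lies in no affine hyperplane. Choose $S_r$ to consist of $m_r+1$ points whose images under $B_r$ are affinely independent. Let $w_r(y_r,x_r)$, for $y_r\in S_r$, be the barycentric coordinates of $B_r(x_r)$ with respect to these images. They are affine in $B_r(x_r)$ and satisfy (6), so (7) holds as before.

Multiplying out gives (8) with tensor coefficients, and again $A(\theta)=-\theta_\emptyset$. An affine function on $\mathbb R^{m_r}$ is determined by its values on $B_r(S_r)$, so comparing (5) with (8) gives (3). Sufficiency and uniqueness are unchanged. ∎

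### B Proof of Proposition 1

For necessity, let $Z$ be a measurable set with null complement on which (1) and all the identities (5) hold. Let $\nu$ be a product of probability measures $\nu_r$, each with the same null sets as $\mu_r$. Given $a$ and $b$, call $x$ *good* if every point $z$ with $z_r\in\{a_r,b_r,x_r\}$ for all $r$ lies in $Z$.

Draw $a$, $b$ and $x$ independently from $\nu$. Each of the $3^p$ ways of selecting coordinates produces a point with law $\nu$, so $x$ is almost surely good. Also, with positive probability, $B_r(a_r)\ne B_r(b_r)$ for every $r$. By Fubini's theorem, we can fix $a$ and $b$ with this last property so that almost every $x$ is good.

The derivation of (7) at $x$ uses (1) and (5) only at these $3^p$ points. Hence (8) holds at every good $x$, with coefficients that do not depend on $x$, and $A(\theta)=-\theta_\emptyset$ is finite. If $x$ is good, so are $(a_r,x_{V\setminus r})$ and $(b_r,x_{V\setminus r})$. Comparing (5) with (8) at these two points gives (3) at $x$.

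Sufficiency is unchanged. For uniqueness, make the same choice of $a$ and $b$ for a set $Z$ on which both densities satisfy (5). Changing the coordinates of a good $x$ to those of $a$, one at a time, stays in $Z$ and preserves the ratio of the two densities. The ratio is therefore almost everywhere constant, and so equals one almost everywhere. ∎
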